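# On the Rigidity of Penalty and Regularization Methods for Pseudomonotone Equilibrium Problems

Claude

*Autonomous unpublished manuscript*

We ask whether the penalty $g+\epsilon f$, which destroys pseudomonotonicity, can be replaced by a better formula. We classify the local rules that assign a nonempty closed convex solution set to every $m$-tuple of smooth strongly monotone maps of $\mathbb R^n$. Unless these sets are all equal or all lie on one line, the rule solves an inclusion $0\in\sum c_iF_i(x)+A(x)$, with constant weights and a fixed maximal monotone operator $A$. No continuity of the rule is assumed. If one of the maps may be strongly pseudomonotone, such a rule either ignores that map or ignores all the others. We then treat nonlocal formulas that are continuous in the data, for pseudomonotone maps on the unit ball with bound and Lipschitz constant $1$. To reach accuracy $\delta$ with pseudomonotone subproblems, a regularization formula needs at least $(36\delta)^{-n}-1$ evaluations of the map, and $(97/\delta)^n$ are enough. For monotone maps one evaluation suffices.

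## 1. Introduction

Given a closed convex set $C\subset\mathbb R^n$ and a bifunction $g$ that vanishes on the diagonal, the equilibrium problem $\mathrm{EP}(C,g)$ asks for $x\in C$ with $g(x,y)\ge0$ for all $y\in C$. Write $S_g$ for its solution set. A second bifunction $f$ defines the bilevel problem $\mathrm{EP}(S_g,f)$. Dinh and Muu [1] approximate it by the penalized problems

$$\text{find } x\in C \text{ such that } g(x,y)+\epsilon f(x,y)\ge 0,\quad \forall y\in C. \tag{1.1}$$

Tikhonov regularization is the case $f(x,y)=\langle x,y-x\rangle$.

If $g$ is monotone and $f$ is strongly monotone, then (1.1) is strongly monotone. If $g$ is only pseudomonotone, convergence as $\epsilon\to0$ survives, but (1.1) need not be pseudomonotone. This difficulty has been studied in [2, 3] for variational inequalities and in [1, 4] for bifunctions. It is the reason for the pseudo-$\nabla$-monotonicity hypothesis of [1]. It is also known that a map is monotone if it stays pseudomonotone after the addition of any constant [5]. All these results concern addition. They leave open whether some other formula, perhaps nonlinear or involving derivatives or extra variables, gives well-behaved subproblems.

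This paper answers that question for local formulas and for continuous nonlocal ones. First, we consider any rule that decides whether $x$ is a solution from the data near $x$ and returns nonempty closed convex sets. On smooth strongly monotone data, such a rule is additive unless it is constant or confined to a line (Theorem 2.6). This characterizes (1.1), and maximal monotone inclusions in general, by locality and convexity. Next, we show that a rule of this kind cannot balance a pseudomonotone map against any other input (Theorem 3.2). Finally, we allow continuous formulas to evaluate the data at arbitrary, adaptively chosen points. On the unit ball we determine the number of points needed, up to the constant in the base of the exponential (Theorem 4.3). With fewer points, some subproblem even fails the Minty condition, on which the algorithms of [6, 7] rely.

The closest results of this type known to us belong to social choice theory. Theorem 2.6 resembles Roberts' characterization of affine maximizers [8]. Theorem 3.2 resembles the dictatorship theorems of Arrow [9] and Zhou [10]. Locality axioms appear in [11, 12], and aggregation of nontransitive convex preferences in [13]. These works assume incentive or Pareto conditions, which we do not. We borrow from this literature the option sets of [14] and the use of Cauchy's equation to obtain weights.

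## 2. Local Penalty Methods for Monotone Problems

Smooth means $C^\infty$, and $I$ is the identity map. We identify a map $F$ with the bifunction $g_F(x,y)=\langle F(x),y-x\rangle$ and write $\mathrm{SOL}(K,F)$ for the solution set of $\mathrm{EP}(K,g_F)$. Let $\mathcal M$ be the set of smooth strongly monotone maps $\mathbb R^n\to\mathbb R^n$.

A bifunction $h$ is *pseudomonotone* if $h(x,y)\ge0$ implies $h(y,x)\le0$. It is *strongly monotone* if $h(x,y)+h(y,x)\le-\mu\|x-y\|^2$ for some $\mu>0$. We call it *regular* if $h(x,x)=0$, $h(\cdot,y)$ is upper semicontinuous, and $h(x,\cdot)$ is lower semicontinuous and convex. A point $z\in C$ is a *Minty solution* if $h(x,z)\le0$ for all $x\in C$.

For regular $h$ and nonempty compact convex $C$, a solution exists and every Minty solution is a solution [15]. If $h$ is also pseudomonotone, the two notions agree, so the solution set is closed and convex.

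**Definition 2.1.** A *rule* assigns a set $S(\mathbf F)\subset\mathbb R^n$ to each tuple $\mathbf F=(F_1,\dots,F_m)$ in a given class. It is called

(a) *local* if $x\in S(\mathbf F)\Leftrightarrow x\in S(\mathbf F')$ whenever $\mathbf F=\mathbf F'$ near $x$;

(b) *admissible* if it is local and each $S(\mathbf F)$ is nonempty, closed and convex;

(c) *noncollinear* if its range $\bigcup_{\mathbf F}S(\mathbf F)$ is not contained in a line.

*Example 2.2.* Let $C$ be compact and convex. Suppose that a penalty method builds a regular bifunction $h_{\mathbf F}$ whose value at $(x,y)$ depends, in any way, on $x$, $y$ and the germs of $\mathbf F$ at these two points. By convexity, the inequality $h_{\mathbf F}(x,y)\ge0$ need only be tested for $y$ near $x$. Hence the solution set of $\mathrm{EP}(C,h_{\mathbf F})$ is a local rule. It is admissible if each $h_{\mathbf F}$ is pseudomonotone or has a unique solution. Reformulations with auxiliary variables in a compact convex set are also covered, by projecting their solution sets to the $x$-space.

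We use the following facts about set-valued operators on $\mathbb R^n$ [16, Chapter 12].

**(M1)** A monotone operator $T$ is maximal if and only if $T+\tau I$ is onto for some, equivalently every, $\tau>0$. The sum of a maximal monotone operator and a continuous monotone map on $\mathbb R^n$ is maximal monotone. If the map lies in $\mathcal M$, the sum has exactly one zero.

**(M2)** A maximal monotone $T$ has a closed graph, convex values and a convex zero set. The set $K=\operatorname{cl}\operatorname{dom}T$ is convex, and $\operatorname{ri}K\subset\operatorname{dom}T$. Let $L$ be the subspace parallel to $\operatorname{aff}K$, and let $P$ be the orthogonal projection onto $L$. Then $T(x)+L^\perp=T(x)$. On $\operatorname{ri}K$, the operator $PT$ is locally bounded, and it is single-valued almost everywhere for the Lebesgue measure of $\operatorname{aff}K$.

We begin by showing that germs of strongly monotone maps can be glued.

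**Lemma 2.3.** *Let $x_1,\dots,x_p$ be distinct points of a line. Let $F_1,\dots,F_p\in\mathcal M$ satisfy $\langle F_i(x_i)-F_j(x_j),x_i-x_j\rangle>0$ for $i\ne j$. Then some $F\in\mathcal M$ equals $F_j$ near $x_j$ for every $j$.*

*Proof.* Choose orthonormal coordinates $(t,z)\in\mathbb R\times\mathbb R^{n-1}$ with $x_j=(t_j,0)$ and $t_1<\dots<t_p$. Write $F_j(x_j)=(\alpha_j,\beta_j)$, so that $\alpha_1<\dots<\alpha_p$. Interpolate these values by smooth functions $\alpha,\beta$ of $t$ with $\alpha'\ge\mu>0$ and $\|\beta'\|\le b$. Put

$$F_0(t,z)=\bigl(\alpha(t),\ \beta(t)+\kappa z\bigr),\qquad \kappa=\tfrac12(\mu+b^2/\mu).$$

Young's inequality gives $\langle DF_0\,v,v\rangle\ge\frac\mu2\|v\|^2$, so $F_0\in\mathcal M$.

Let $\nu>0$ be a common modulus of strong monotonicity of $F_0,\dots,F_p$. Take disjoint balls about the $x_j$ and $\ell>0$ such that $\|F_j(x)-F_0(x)\|\le \ell\|x-x_j\|$ on the $j$th ball. Choose a smooth $\chi_j$ with values in $[0,1]$, supported in that ball and equal to $1$ near $x_j$, such that

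$$\|x-x_j\|\,\|\nabla\chi_j(x)\|\le\nu/(2\ell).$$

A slowly decreasing function of $\log\|x-x_j\|$ will do. Set $F=F_0+\sum_j\chi_j(F_j-F_0)$. On the $j$th ball, $DF$ is a convex combination of $DF_0$ and $DF_j$ plus a matrix of norm at most $\nu/2$. Hence $F\in\mathcal M$. $\square$

We apply the lemma to tuples one component at a time. For $\mathbf a=(a_1,\dots,a_m)$ write $\mathbf a\cdot d=(\langle a_i,d\rangle)_i\in\mathbb R^m$. Inequalities in $\mathbb R^m$ are componentwise.

**Proposition 2.4.** *An admissible noncollinear rule on $\mathcal M^m$ is constant or single-valued.*

*Proof.* Let $R$ be the range, and let $B=\bigcap_{\mathbf F}S(\mathbf F)$, which is closed. Call $(x,\mathbf a)$ *accepted* if $x\in S(\mathbf F)$ for some $\mathbf F$ with $\mathbf F(x)=\mathbf a$.

Suppose that $(x,\mathbf a)$ and $(y,\mathbf b)$ are accepted, $d=y-x\ne0$, and $z$ lies in the open segment $(x,y)$. Then

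$$\mathbf a\cdot d<\mathbf F(z)\cdot d<\mathbf b\cdot d\quad\Longrightarrow\quad z\in S(\mathbf F). \tag{2.1}$$

Indeed, Lemma 2.3 glues the two accepting tuples, at $x$ and $y$, to $\mathbf F$ at $z$. The solution set of the glued tuple contains $x$ and $y$, hence $z$. Locality gives $z\in S(\mathbf F)$.

Call $z$ *free in the direction* $e\neq0$ if every vector of $\mathbb R^m$ equals $\mathbf c\cdot e$ for some accepted $(z,\mathbf c)$. Since $\mathbf F(z)$ can be prescribed arbitrarily, (2.1) has two consequences.

(i) If $(x,\mathbf a)$ and $(y,\mathbf b)$ are accepted and $\mathbf a\cdot(y-x)<\mathbf b\cdot(y-x)$, then every point of $(x,y)$ is free in every direction not parallel to $y-x$.

(ii) If $p\ne p'$ are both free in the direction $p'-p$, then $(p,p')\subset B$.

Now suppose that some $S(\mathbf F)$ contains two points $x\ne y$. By strong monotonicity, (i) applies to them. Take any $w\in R$ off the line $xy$, with $(w,\mathbf b)$ accepted. Each $z\in(x,y)$ is free in the direction $w-z$, so some accepted $(z,\mathbf c)$ has $\mathbf c\cdot(w-z)<\mathbf b\cdot(w-z)$. By (i), every point of $(z,w)$ is free in the direction $y-x$. These points fill the relative interior of the triangle $xyw$. By (ii) and closedness, $B$ contains the whole triangle.

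Thus $B$ contains every point of $R$ off the line $xy$, and at least one such point $w$ exists. If $w'\in R$ lies on that line, choose $z\in(x,y)$ with $z\ne w'$. Then $z,w\in S(\mathbf F)$ and $w'$ is off the line $zw$, so the same argument gives $w'\in B$. Hence $R\subset B$, and $S$ is constant. $\square$

The next fact is standard. We prove it in the form we need.

**Lemma 2.5.** *Let $T_1,T_2$ be maximal monotone operators whose domains have the same closure $K$. If $PT_1=PT_2$ on a dense subset of $\operatorname{ri}K$, then $T_1=T_2$.*

*Proof.* By (M2) and passage to the limit, $T_1(z)\cap T_2(z)\ne\emptyset$ for all $z\in\operatorname{ri}K$. Let $u\in T_1(x)$ and $v\in T_2(y)$. Put $z_0=(x+y)/2$, fix $z_1\in\operatorname{ri}K$, and let $z_t=z_0+t(z_1-z_0)$. For $0<t\le1$ pick $w_t\in T_1(z_t)\cap T_2(z_t)$. Monotonicity gives

$$\langle u,x-z_t\rangle+\langle v,y-z_t\rangle\ge-2t\langle w_t,z_1-z_0\rangle\ge-2t\langle w_1,z_1-z_0\rangle .$$

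Letting $t\to0$ yields $\langle u-v,x-y\rangle\ge0$. By maximality, $T_1=T_2$. $\square$

**Theorem 2.6.** *Let $S$ be an admissible, noncollinear and nonconstant rule on $\mathcal M^m$. Then there are constants $c_i\ge0$ with $\sum c_i=1$ and a maximal monotone operator $A$ such that*

$$S(\mathbf F)=\Bigl\{x:\ 0\in\sum_{i=1}^m c_iF_i(x)+A(x)\Bigr\},\qquad\forall\,\mathbf F\in\mathcal M^m. \tag{2.2}$$

*Conversely, every rule of the form (2.2) is admissible and single-valued.*

*Proof.* The converse follows from (M1). For the direct statement, Proposition 2.4 lets us write $S(\mathbf F)=\{s(\mathbf F)\}$. We argue by induction on $m$.

*Step 1: one input at a time.* Fix $\mathbf G=(G_2,\dots,G_m)\in\mathcal M^{m-1}$ and define

$$A_{\mathbf G}(x)=\{-F(x):\ F\in\mathcal M,\ s(F,\mathbf G)=x\}.$$

This set depends only on the germ of $\mathbf G$ at $x$. Let $x=s(F,\mathbf G)$ and $y=s(F',\mathbf G)$. If $\langle F(x)-F'(y),x-y\rangle>0$, gluing $F$ and $F'$ gives an input with the two solutions $x$ and $y$. This is impossible, so $A_{\mathbf G}$ is monotone.

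The choice $F=I-z$ shows that any $z$ is in the range of $I+A_{\mathbf G}$. Thus $A_{\mathbf G}$ is maximal monotone, and $s(F,\mathbf G)$ is the unique zero of $F+A_{\mathbf G}$. This settles the case $m=1$. From now on let $m\ge2$.

*Step 2: the domain.* The option set $D(\mathbf G)=\operatorname{cl}\operatorname{dom}A_{\mathbf G}$ is nonempty, closed and convex. If $\mathbf G=\mathbf G'$ on an open set, the domains of $A_{\mathbf G}$ and $A_{\mathbf G'}$ agree there. So $D$ is an admissible rule on $\mathcal M^{m-1}$. Its range contains that of $S$, and Proposition 2.4 applies to it.

If $D$ is single-valued, then $S(F,\mathbf G)=D(\mathbf G)$, and the induction hypothesis gives (2.2) with $c_1=0$. Otherwise $D$ is a constant set $K$ of dimension at least two. Assume this, and let $L$ and $P$ be as in (M2).

*Step 3: a comparison principle.* For $x\in\operatorname{ri}K$, write $PA_{\mathbf G}(x)=\{u_{\mathbf G}(x)\}$ when this set is a singleton. We claim that, for $d\in L\setminus\{0\}$ and whenever both values are defined,

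$$\mathbf G(x)\cdot d\le\mathbf G'(x)\cdot d\quad\Longrightarrow\quad\langle u_{\mathbf G}(x),d\rangle\le\langle u_{\mathbf G'}(x),d\rangle. \tag{2.3}$$

Let $y=x+td\in\operatorname{ri}K$ with $t>0$. Strong monotonicity gives $\mathbf G(x)\cdot d<\mathbf G'(y)\cdot d$. So some $\mathbf G''\in\mathcal M^{m-1}$ equals $\mathbf G$ near $x$ and $\mathbf G'$ near $y$. Since $A_{\mathbf G''}$ is monotone, $\langle u_{\mathbf G}(x),d\rangle\le\langle v_t,d\rangle$ for any $v_t\in PA_{\mathbf G'}(y)$. By (M2), $v_t\to u_{\mathbf G'}(x)$ as $t\to0$. This proves (2.3).

*Step 4: the weights.* Let $(e_j)$ be an orthonormal basis of $L$, and let $\Lambda$ be its rational span. For $\mathbf b\in\Lambda^{m-1}$ put $\mathbf G^{\mathbf b}=(I+b_2,\dots,I+b_m)$. This family is countable, so the set $X$ of points where all the $u_{\mathbf G^{\mathbf b}}$ are defined has full measure in $\operatorname{ri}K$.

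Fix $x\in X$ and let $\varphi(\mathbf b)=u_{\mathbf G^{\mathbf b}}(x)-u_{\mathbf G^{0}}(x)$. By (2.3), $\langle\varphi(\mathbf b),d\rangle$ is a nondecreasing function of $\mathbf b\cdot d$ alone. In particular,

$$\langle\varphi(\mathbf b),e_j\rangle=\theta_j(\mathbf b\cdot e_j),\qquad \theta_j:\mathbb Q^{m-1}\to\mathbb R,\quad\theta_j(0)=0.$$

Taking $d=e_j+e_k$ with $j\ne k$ shows that $\theta_j(\alpha)+\theta_k(\beta)$ depends only on $\alpha+\beta$. Therefore

$$\theta_j(\alpha)+\theta_k(\beta)=\theta_j(\alpha+\beta)=\theta_k(\alpha+\beta).$$

Since $\dim L\ge2$, all the $\theta_j$ equal one additive nondecreasing function on $\mathbb Q^{m-1}$. Hence

$$u_{\mathbf G^{\mathbf b}}(x)=u_{\mathbf G^0}(x)+\sum_{i\ge2}c_i(x)b_i,\qquad c_i(x)\ge0. \tag{2.4}$$

For distinct $x,y\in X$, monotonicity of $A_{\mathbf G^{\mathbf b}}$ shows that $\sum_i(c_i(y)-c_i(x))\langle b_i,y-x\rangle$ is bounded below as $\mathbf b$ ranges over $\Lambda^{m-1}$. This forces $c_i(x)=c_i(y)$. So the $c_i$ are constants. Put $c=\sum_{i\ge2}c_i$.

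*Step 5: arbitrary inputs.* Let $\mathbf G\in\mathcal M^{m-1}$, and let $x\in X$ be a point where $u_{\mathbf G}$ is defined. For each $j$, approximate $\mathbf G(x)\cdot e_j$ from above and below by vectors $\mathbf G^{\mathbf b}(x)\cdot e_j$. Then (2.3) and (2.4) give

$$u_{\mathbf G}(x)=u_{\mathbf G^0}(x)+\sum_{i\ge2}c_iP\bigl(G_i(x)-x\bigr).$$

By Lemma 2.5, $A_{\mathbf G}+cI=A_{\mathbf G^0}+\sum_{i\ge2}c_iG_i$. With $A=A_{\mathbf G^0}-cI$, this reads $A_{\mathbf G}=A+\sum_{i\ge2}c_iG_i$.

Taking $G_i=tI$ shows that $A+tcI$ is maximal monotone for every $t>0$. Hence $A$ is monotone, and it is maximal by (M1). By Step 1, $s(\mathbf F)$ is the zero of $F_1+\sum_{i\ge2}c_iF_i+A$. Division by $1+c$ gives (2.2). $\square$

The two corollaries below share one observation. Assume (2.2), fix $\mathbf F$, and let $H=\sum c_iF_i$.

**(O)** If $b\in A(y)$ and $\langle H(x)+b,y-x\rangle<0$, then some $\tilde{\mathbf F}\in\mathcal M^m$ equals $\mathbf F$ near $x$ and has $S(\tilde{\mathbf F})=\{y\}$.

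Indeed, Lemma 2.3 allows us to prescribe $\tilde F_i(y)=F_i(x)-H(x)-b$, and then $\sum c_i\tilde F_i(y)=-b$.

Let $\mathcal G$ be the class of continuous, regular, strongly monotone bifunctions on $\mathbb R^n\times\mathbb R^n$ that are smooth near the diagonal. It contains $\mathcal M$. For rules on $\mathcal G^m$, locality at $x$ refers to agreement near $(x,x)$.

**Corollary 2.7.** *Let $S$ be an admissible rule on $\mathcal G^m$ whose restriction to $\mathcal M^m$ is noncollinear and nonconstant. Then (2.2) holds for all $\mathbf g\in\mathcal G^m$, with $F_i(x)=\nabla_yg_i(x,x)$.*

*Proof.* By convexity, $r_i=g_i-g_{F_i}\ge0$, so $F_i\in\mathcal M$. Take $c_i$ and $A$ from Theorem 2.6. Since $S(\mathbf g)$ is nonempty and $H+A$ has exactly one zero, it suffices to show that $x\in S(\mathbf g)$ implies $-H(x)\in A(x)$.

If not, maximality provides $y$ and $b$ as in (O), and hence a tuple $\tilde{\mathbf F}$. Choose $\omega\in(0,\|y-x\|)$ with $\tilde{\mathbf F}=\mathbf F$ on the ball $B(x,\omega)$. Take a smooth cutoff $0\le\chi\le1$, supported in $B(x,\omega/2)$ and equal to $1$ near $x$. Define

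$$\tilde g_i(p,q)=\langle\tilde F_i(p),q-p\rangle+\chi(p)\min_w\bigl\{r_i(p,w)+\eta\|q-w\|\bigr\}.$$

The minimum is continuous, convex in $q$, and equal to $r_i$ near the diagonal. It is at most $\min\{r_i(p,q),\eta\|q-p\|\}$.

For $p,q\in B(x,\omega)$ we have $\tilde g_i\le g_i$. For other pairs, the last term vanishes unless $\|p-q\|\ge\omega/2$, so it is at most $(2\eta/\omega)\|p-q\|^2$. Thus $\tilde g_i\in\mathcal G$ for small $\eta>0$.

By locality, $S(\tilde{\mathbf g})$ contains $x$ and $y$, hence the segment between them. Points of that segment near $y$ then belong to $S(\tilde{\mathbf F})=\{y\}$, a contradiction. $\square$

The theorem also determines the penalized operator itself.

**Corollary 2.8.** *Let $n\ge2$, and let $C$ be compact and convex with nonempty interior. For each $\mathbf F\in\mathcal M^m$ let $T\mathbf F:C\to\mathbb R^n$ be continuous and pseudomonotone, with $T\mathbf F(x)$ depending only on $x$ and the germ of $\mathbf F$ at $x$. Suppose that every interior point of $C$ is the only element of $\mathrm{SOL}(C,T\mathbf F)$ for some $\mathbf F$. Then there are $c_i$ and $A$ as in Theorem 2.6 such that, for all $\mathbf F$ and $x\in\operatorname{int}C$, the vector $T\mathbf F(x)$ is a positive multiple of an element of $\sum c_iF_i(x)+A(x)$.*

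*Proof.* Theorem 2.6 applies to $S(\mathbf F)=\mathrm{SOL}(C,T\mathbf F)$, and $\operatorname{int}C\subset\operatorname{dom}A$. Let $u=T\mathbf F(x)$ and $Z=H(x)+A(x)$, a compact convex set. As $x$ is interior, $u=0$ if and only if $0\in Z$. So assume $u\ne0$.

If $Z$ misses the ray $\mathbb R_+u$, separation gives $d$ with $\max_{z\in Z}\langle z,d\rangle<0\le\langle u,d\rangle$. Adding a small positive multiple of $u$ to $d$ makes both inequalities strict. For small $t>0$, the interior point $y=x+td$ and any $b\in A(y)$ satisfy the hypothesis of (O), by (M2). Then $T\tilde{\mathbf F}(y)=0$, while $\langle T\tilde{\mathbf F}(x),y-x\rangle>0$. This contradicts pseudomonotonicity. $\square$

*Example 2.9.* Noncollinearity cannot be dropped from Theorem 2.6. For $n=1$, the zero of $\max\{F_1,F_2\}$ is an admissible rule that is not additive. Nor can convexity be weakened to connectedness. The local rule $S(F)=\{x:\|F(x)\|\le1\}$ takes values homeomorphic to a closed ball.

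## 3. Local Penalty Methods for Pseudomonotone Problems

Let $\mathcal P$ consist of the maps $\lambda F$ with $F\in\mathcal M$, $\lambda$ a smooth function and $\inf\lambda>0$. Each $G\in\mathcal P$ is *strongly pseudomonotone*: for some $\mu>0$,

$$\langle G(x),y-x\rangle\ge0\quad\Longrightarrow\quad\langle G(y),y-x\rangle\ge\mu\|y-x\|^2.$$

A method for smooth pseudomonotone problems must therefore handle at least $\mathcal P$.

**Lemma 3.1.** *Let $S$ be a local rule on $\mathcal P$ with nonempty closed connected values. Then $S(\lambda F)$ does not depend on $\lambda$.*

*Proof.* Suppose that $x\in S(\lambda F)\setminus S(\lambda'F)$. Choose a closed ball about $x$ that misses $S(\lambda'F)$. Take a smooth cutoff $0\le\chi\le1$, supported in the interior of the ball and equal to $1$ near $x$. The solution set of $(\chi\lambda+(1-\chi)\lambda')F$ contains $x$ and the nonempty set $S(\lambda'F)$, but it misses the boundary of the ball. So it is disconnected, a contradiction. $\square$

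**Theorem 3.2.** *Let $S$ be an admissible noncollinear rule on $\mathcal P\times\mathcal M^{m-1}$. Then either $S(F,\mathbf G)$ does not depend on $F$, or there is a closed convex set $K$ such that*

$$S(F,\mathbf G)=\mathrm{SOL}(K,F),\qquad\forall F\in\mathcal P,\ \mathbf G\in\mathcal M^{m-1}.$$

*Proof.* By Lemma 3.1, $S$ is determined by its restriction to $\mathcal M^m$, which has the same range. If the restriction is constant, the first alternative holds. Otherwise it has the form (2.2), and the first alternative again holds if $c_1=0$.

Let $c_1>0$. Fix $\mathbf G$ and put $B=\sum_{i\ge2}c_iG_i+A$. Given $v\in B(x)$, choose $F\in\mathcal M$ with $c_1F(x)=-v$. By Lemma 3.1, $x\in S(tF,\mathbf G)$ for all $t>0$. Thus $tv\in B(x)$, and in the limit $0\in B(x)$.

So every point of $K=\operatorname{dom}A$ is a zero of $B$. The set $K$ contains the range of $S$, so $B$ has several zeros and is not strongly monotone. Hence $c_i=0$ for $i\ge2$, and $K=A^{-1}(0)$ is closed and convex. Monotonicity gives $A\subset N_K$, where $N_K$ is the normal cone operator. By maximality, $A=N_K$. $\square$

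**Corollary 3.3.** *Suppose that $T$ satisfies the hypotheses of Corollary 2.8 with $\mathcal P^m$ in place of $\mathcal M^m$. Then there is one index $i$ such that $T\mathbf F(x)$ is a positive multiple of $F_i(x)$ for all $\mathbf F\in\mathcal P^m$ and $x\in\operatorname{int}C$.*

*Proof.* By Lemma 3.1, $\mathrm{SOL}(C,T\mathbf F)$ is unchanged when the inputs are rescaled, so on $\mathcal M^m$ it has the form (2.2). Some $c_i$ is positive. The proof of Theorem 3.2 then gives $c_i=1$ and $A=N_C$. For fixed $\lambda_1,\dots,\lambda_m$, the operator $\mathbf F\mapsto T(\lambda_1F_1,\dots,\lambda_mF_m)$ on $\mathcal M^m$ has this same solution rule. The proof of Corollary 2.8, applied to it, gives the claim. $\square$

*Remark 3.4.* For compact $C$, the exact bilevel solution is itself an admissible rule, and on $\mathcal P\times\mathcal M$ it falls under the second alternative of Theorem 3.2. But no rule under that alternative can select among lower solutions and be stable.

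To see this, let $F$ be smooth and monotone, and let $x\in\mathrm{SOL}(K,F)$. Then $x\in S(F+t(I-x),\mathbf G)$ for all $t>0$. If $S$ extends to monotone maps with a closed graph along these perturbations, then $S(F,\mathbf G)$ contains all of $\mathrm{SOL}(K,F)$, whatever the upper problem is.

## 4. Application to Regularization of Tikhonov Type

We now drop locality. This allows formulas that use extrapolated points, finite differences or averages over samples.

In this section $C$ is the closed unit ball and $0<\delta\le1/100$. Let $\mathcal Q$ be the class of smooth maps that, on $C$, are pseudomonotone, $1$-Lipschitz and bounded in norm by $1$. A point $x\in C$ is a *$\delta$-solution* for $F$ if the gap function

$$\gamma_F(x)=\max_{y\in C}\langle F(x),x-y\rangle=\langle F(x),x\rangle+\|F(x)\|$$

is at most $\delta$. Fix any order $r\ge0$. The *jet* of $F$ at a point consists of its value and its derivatives up to order $r$.

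**Definition 4.1.** A *$k$-point formula* is an assignment

$$h_F(x,y)=\Phi(x,y,\xi_1,\dots,\xi_k),$$

where $\xi_j$ is the jet of $F$ at a point $q_j(x,y,\xi_1,\dots,\xi_{j-1})\in C$. The functions $\Phi$ and $q_j$ are defined and continuous for all $x,y\in C$ and all jets. The formula is a *$\delta$-regularization* if

(a) $h_F$ is regular for every $F\in\mathcal Q$;

(b) for $F\in\mathcal Q$, every solution of $\mathrm{EP}(C,h_F)$ is a $\delta$-solution for $F$;

(c) for the zero map, $h_0$ is pseudomonotone and has a single solution.

If $f$ is continuous, regular and strongly monotone, then $g_F+\epsilon f$ is a one-point $\delta$-regularization for small $\epsilon>0$. It is strongly monotone whenever $F$ is monotone.

The lower bounds hide a small bump, as is customary in oracle complexity [17]. In addition, we use connectedness to force the solutions into the bump. Let $\rho=9\delta$. Take a smooth nonincreasing $\psi$ with $\psi=1$ on $[0,\rho]$, $\psi=0$ on $[2\rho,\infty)$ and $|\psi'|\le2/\rho$. For $\|s\|\le1/2$ and $0\le t\le1$ put

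$$F_{s,t}(x)=\lambda(x)(x-s),\qquad\lambda(x)=\tfrac14\bigl(t+(1-t)\psi(\|x-s\|)\bigr). \tag{4.1}$$

The Jacobian is symmetric with eigenvalues in $[-1,1/4]$, and $\|F_{s,t}\|\le3/8$ on $C$. Hence $F_{s,t}\in\mathcal P\cap\mathcal Q$ for $t>0$.

**Lemma 4.2.** *Fix $s$. For $t\in(0,1]$ let $\Sigma(t)$ be a nonempty connected set of $\delta$-solutions for $F_{s,t}$. If the graph of $\Sigma$ is closed in $(0,1]\times C$, then $\Sigma(t)\subset B(s,\rho)$ for all $t$.*

*Proof.* The gap function of (4.1) equals

$$\lambda(x)\bigl(\|x-s\|^2+\langle x-s,s\rangle+\|x-s\|\bigr)\ge\tfrac12\lambda(x)\|x-s\|.$$

On the sphere $\|x-s\|=\rho$ this is at least $\rho/8>\delta$. So each $\Sigma(t)$ lies wholly inside or wholly outside the sphere. Both corresponding sets of parameters are closed in $(0,1]$, because $C$ is compact and the graph is closed. For $t=1$ we have $\lambda\equiv1/4$, so $\Sigma(1)$ lies inside. Connectedness of $(0,1]$ finishes the proof. $\square$

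**Theorem 4.3.** *(i) Consider a $k$-point $\delta$-regularization with $k+1<(36\delta)^{-n}$. Then there is a strongly pseudomonotone $F\in\mathcal Q$ for which $h_F$ has no Minty solution, and so is not pseudomonotone. There is also one for which the solution set of $\mathrm{EP}(C,h_F)$ is disconnected.*

*(ii) Let $f$ be continuous, regular and strongly monotone on $C$. There is a $k$-point $\delta$-regularization with $k\le(97/\delta)^n$ for which every $h_F$ is strongly monotone. For each $F\in\mathcal Q$, its solution tends to the solution of $\mathrm{EP}(\mathrm{SOL}(C,F),f)$ as $\delta\to0$.*

*Proof.* (i) Let $x_0$ be the solution for $h_0$. Consider $x_0$ together with the $k$ points used to compute $h_0(x_0,x_0)$. Since $(k+1)(2\rho)^n<2^{-n}$, a volume comparison gives $s$ with $\|s\|\le1/2$ at distance more than $2\rho$ from all these points.

Write $h^t=h_{F_{s,t}}$. It is jointly continuous in $(t,x,y)\in[0,1]\times C\times C$. The map $F_{s,0}$ vanishes outside $B(s,2\rho)$, and the evaluation points depend continuously on $(x,y)$. So for some $\omega\in(0,1)$,

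$$h^0=h_0\ \text{ on } V\times V,\qquad V=\{x\in C:\|x-x_0\|\le2\omega\}. \tag{4.2}$$

Suppose first that each $h^t$ with $t>0$ has a Minty solution $z_t$. The sets of Minty solutions are convex and have a closed graph, so Lemma 4.2 gives $z_t\in B(s,\rho)$. Let $z$ be a cluster point as $t\to0$. Then $z\ne x_0$.

Put $\tau=\omega/2$. Convexity gives $h^t(x,x+\tau(z_t-x))\le0$. Passing to the limit and using (4.2), we find that

$$h_0\bigl(x,x+\tau(w-x)\bigr)\le0,\qquad\forall x\in C\cap B(x_0,\omega), \tag{4.3}$$

holds for $w=z$. It also holds for $w=x_0$, which is a Minty solution for $h_0$ by (c). By convexity it holds for every $w\in[x_0,z]$.

Choose such a $w\ne x_0$ with $\|w-x_0\|<\omega$. Let $y\in C\setminus\{w\}$, and let $x\in(w,y)$ be close to $w$. Then $x$ lies strictly between $x+\tau(w-x)$ and $y$. So (4.3), convexity and $h_0(x,x)=0$ give $h_0(x,y)\ge0$. Letting $x\to w$ shows that $w$ is a second solution for $h_0$, contrary to (c).

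Suppose next that each $h^t$ with $t>0$ has a connected solution set. By Lemma 4.2, these sets lie in $B(s,\rho)$. Let $0\le\chi\le1$ be continuous, equal to $1$ near $x_0$ and to $0$ outside $B(x_0,\omega)$. The regular bifunction

$$\chi(x)h^t(x,y)+(1-\chi(x))h_0(x,y)$$

has a solution $x_t$. If $\chi(x_t)=0$, then $x_t$ would be a second solution for $h_0$. Hence $\|x_t-x_0\|\le\omega$.

By (4.2), any cluster point $\bar x$ as $t\to0$ satisfies $h_0(\bar x,y)\ge0$ for $y\in V$, and by convexity for all $y\in C$. Thus $x_t\to x_0$. For small $t$ we have $\chi(x_t)=1$, so $x_t$ is a solution for $h^t$ outside $B(s,\rho)$. This is a contradiction.

(ii) We penalize with a sampled Minty gap function. For monotone problems, the sampling goes back to [18], and regularization of this gap function is studied in [19].

Let $\beta=\delta/48$, and let $N\subset C$ be a $\beta$-net with $|N|\le(1+2/\beta)^n\le(97/\delta)^n$. Put

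$$p(x)=\max\Bigl\{0,\ \max_{q\in N}\langle F(q),x-q\rangle\Bigr\},\qquad h_F(x,y)=p(y)-p(x)+\epsilon f(x,y),$$

where $\epsilon=\delta^2/(32\max|f|)$. This bifunction is regular and strongly monotone, so it has a unique solution $\sigma(F)$. Conditions (a) and (c) hold.

For $F\in\mathcal Q$, pseudomonotonicity gives $p=0$ on $\mathrm{SOL}(C,F)$. Hence

$$0\le p(\sigma(F))\le\epsilon f(\sigma(F),z)\le\delta^2/32,\qquad\forall z\in\mathrm{SOL}(C,F). \tag{4.4}$$

To prove (b), let $x\in C$ have $\gamma=\gamma_F(x)>\delta$. Put $a=\|F(x)\|$ and $y=-F(x)/a$. Then

$$\delta/2<a\le1,\qquad\gamma=a(1-\langle x,y\rangle)\ge\tfrac a2\|x-y\|^2.$$

Choose $q\in N$ within $\beta$ of $x+\frac a4(y-x)$. Using $\beta\le a$ and $\|x-y\|\le2$, we obtain

$$\begin{aligned}\langle F(q),x-q\rangle&\ge\langle F(x),x-q\rangle-\|x-q\|^2\\&\ge\frac{a\gamma}4-a\beta-\Bigl(\frac a4\|x-y\|+\beta\Bigr)^2\ \ge\ a\Bigl(\frac\gamma8-3\beta\Bigr)\ >\ \frac{\delta^2}{32}.\end{aligned}$$

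By (4.4), $x\ne\sigma(F)$. This proves (b).

As $\delta\to0$, every cluster point of $\sigma(F)$ lies in $\mathrm{SOL}(C,F)$ by (b), and solves the bilevel problem by (4.4). That problem has only one solution, which gives the convergence. $\square$

The same obstruction applies to any stable method that works with inexact data, whether or not it builds a subproblem. Call $\sigma:\mathcal Q\to C$ a *stable selection* if it is continuous for the supremum norm on $C$ and $\sigma(F)$ is always a $\delta$-solution for $F$.

**Theorem 4.4.** *Let $\sigma$ be a stable selection and fix any $\eta>0$. Consider a possibly randomized algorithm that queries at most $k$ points of $C$ and receives the jets of $F$ there, with arbitrary errors of norm at most $\eta$. Suppose that, for every $F\in\mathcal Q$ and all such errors, it returns a point within $1/10$ of $\sigma(F)$ with probability at least $2/3$. Then*

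$$k\ge\tfrac14(36\delta)^{-n}.$$

*For some stable selection and all sufficiently small $\eta$, a deterministic algorithm with $k\le(97/\delta)^n$ exists.*

*Proof.* Choose $t>0$ so small that, for every $s$, the jets of $F_{s,t}$ have norm at most $\eta$ at points of $C$ farther than $2\rho$ from $s$. Answer $0$ at those points and exactly elsewhere. By Lemma 4.2, $\sigma(F_{s,t})\in B(s,\rho)$.

Draw $s$ uniformly from the ball of radius $1/2$. Fix the random choices of the algorithm, and let $\hat x$ be its output when all answers are zero. With probability at least $1-k(4\rho)^n$, no query of that run is within $2\rho$ of $s$, and the true output is $\hat x$. In that case success requires $\|\hat x-s\|\le1/10+\rho\le0.19$, an event of probability at most $0.38$. Averaging over the random choices gives $2/3\le k(36\delta)^n+0.38$, which proves the lower bound.

For the last claim take $\sigma$ from Theorem 4.3(ii). Its defining problem is strongly monotone for arbitrary sample values. By uniqueness and compactness, the solution is a continuous function of these values, uniformly so on bounded sets. $\square$

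*Remark 4.5.* The exponential cost comes from requiring stability on the pseudomonotone class. Without stability, an extragradient method finds a $\delta$-solution with $O(\delta^{-2})$ evaluations in any dimension [6]. For monotone $F\in\mathcal Q$, the point $\mathrm{SOL}(C,F+\delta I)$ is a $\delta$-solution and is $\delta^{-1}$-Lipschitz in $F$. It is the fixed point of a projection map with contraction factor $(1-\delta^2/4)^{1/2}$. So $O(\delta^{-2})$ sufficiently accurate evaluations locate it within $1/10$.

## 5. Conclusion

Apart from constant and collinear rules, weighted addition with a fixed maximal monotone operator is the only local way to combine smooth strongly monotone problems that always yields a nonempty closed convex solution set. Once one input may be pseudomonotone, even this form cannot balance it against another. The loss of pseudomonotonicity in (1.1) therefore cannot be repaired by a different local formula of this kind. On the unit ball, a continuous nonlocal formula can repair it, but needs $(\Theta(1/\delta))^n$ evaluations of the data.

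These results do not say that the penalized problems cannot be solved by other means. The lower bounds of Section 4 also do not cover discontinuous procedures with access to exact values.
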